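\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{obs}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}

\title{\bf Recovering the Jump Noise of Moving Averages and Fractionally Integrated Stable Processes Without Minimum Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A causal moving average of Brownian motion reveals the past of its noise only if the Laplace transform of its kernel has no zeros in the right half-plane. We show that integrable L\'evy noise without Gaussian part tolerates infinitely many zeros. Take a bounded causal kernel with exponential decay and no pure delay, and let $n(R)$ count these zeros up to modulus $R$. The past of the process determines the past of the noise if $n(R)=O(R)$. For symmetric $\alpha$-stable noise with $1<\alpha<2$, it is enough that $n(R)=o(R\log R)$. Neither rate can be improved. Under the second condition we obtain the conditional law of the future of a fractionally integrated moving average stable process. Finally, let the kernel be bounded, with a support that spans an interval of length $\ell$. Then the path on an interval of length $2\ell$ determines all the noise that enters it, so the process is Markov of finite order. The constant $2$ is optimal.
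\end{abstract}

\section{Introduction}

The subject of this work is the prediction of continuous-time moving averages driven by a L\'evy process. The motivating example is the fractionally integrated moving average (FIMA) stable process of Feltes and Lopes (2020), an infinite variance version of the process of Marquardt (2006). Let $g$ be a bounded kernel that vanishes on the negative half-line, decays exponentially and has $0$ in its support. We consider
\begin{equation}\label{XY}
X(t)=\int_{-\infty}^t g(t-x)\,dL(x),\qquad Y_d(t)=\int_{-\infty}^t (I_+^dg)(t-x)\,dL_\alpha(x).
\end{equation}
Here $L$ is a L\'evy process, $L_\alpha$ is a symmetric $\alpha$-stable ($S\alpha S$) L\'evy process with $1<\alpha<2$, and $I_+^dg=g*t_+^{d-1}/\Gamma(d)$ with $0<d<1-1/\alpha$. Feltes and Lopes (2020) study the long-range dependence of $Y_d$. To make use of this memory one needs the law of the future given the past. That law is explicit as soon as the past of the process determines the past of the noise, that is, when
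\begin{equation}\label{canon}
\F^X_t=\F^L_t .
\end{equation}

For Brownian noise, Karhunen (1950) shows that \eqref{canon} holds exactly when the Laplace transform $\hat g$ is an outer function. For our kernels this is the minimum phase condition: $\hat g$ has no zeros in the right half-plane. Linear prediction and linear recovery for non-Gaussian noise are studied by Cambanis and Soltani (1984) and Ferrazzano and Fuchs (2013). Cohen and Maejima (2011) and Sauri (2020) recover the noise from the whole two-sided path. In discrete time, nonlinear prediction without minimum phase is treated by Kanter (1979) and Rosenblatt (2000).

The observation that jump noise behaves differently goes back to L\'evy (1957) and Hida and Ikeda (1961). If the kernel has an isolated singularity, the jumps of the noise may be read from the singularities of the path. Zhao (2026, theorem 20.23) does this for fractional L\'evy processes of finite activity. This method needs explicit information on the singularities of the kernel, and we know of no criterion that covers, for instance, all kernels with compact support.

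Let $n_g(R)$ be the number of zeros of $\hat g$ with $\re z>0$ and $|z|\le R$. For centered L\'evy noise without Gaussian part we prove the following, with no assumption on the regularity of $g$.
\begin{itemize}
\item If $n_g(R)=O(R)$, then \eqref{canon} holds. If the Blumenthal--Getoor index of $L$ is less than $2$, then $n_g(R)=o(R\log R)$ suffices (Theorem \ref{past}). Under the latter condition we solve the prediction problem for $Y_d$ (Theorem \ref{fima}).
\item Both rates are sharp. The first is sharp over the class of all such noises, and the second for each $L_\alpha$ (Theorem \ref{sharp}).
\item If the support of $g$ has convex hull $[0,\ell]$, a stretch of path of length at least $2\ell$ determines all the noise that enters it. The constant $2$ cannot be lowered (Theorem \ref{window} and Remark \ref{two}).
\end{itemize}

Section 2 fixes the notation and recalls some function theory. Section 3 proves the two recovery theorems. Section 4 treats the FIMA stable process and the sharpness of the rates, and Section 5 contains the conclusions.

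\section{Definitions and Preliminary Results}

\begin{defin}
A \emph{jump noise} is a two-sided L\'evy process $L$ with no Gaussian part, L\'evy measure $\nu\ne0$, $\E|L(1)|<\infty$ and $\E L(1)=0$.
\end{defin}

The process $L_\alpha$, normalized by $\E e^{i\theta L_\alpha(1)}=e^{-|\theta|^\alpha}$, is a jump noise. For an interval $J$, let $\F^X_J$ be generated by the values of $X$ on $J$, and $\F^L_J$ by the increments of $L$ on $J$. We write $\F_t$ for $\F_{(-\infty,t]}$. All $\sigma$-fields are completed, and supports are essential supports. The conditions on the real kernel $g$ are
\begin{itemize}
\item[(C1)] $g=0$ on $(-\infty,0)$;
\item[(C2)] $\sup_{t}e^{ct}|g(t)|<\infty$ for some $c>0$;
\item[(C3)] $\inf\supp g=0$.
\end{itemize}
The first two are those of Feltes and Lopes (2020). The third only fixes the origin of time. We put $\hat g(z)=\int e^{-zt}g(t)\,dt$ and let $\Lambda_g$ be the sequence of its zeros in $\re z>0$. Zeros are always counted with multiplicity.

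It is convenient to reverse time. Functions on $\R_+$ are extended by zero to $\R$, and $S_hv=v(\cdot-h)$. For $v\in L^1\cap L^2(\R_+)$ let
\[
N(v)=\int_{-\infty}^0v(-x)\,dL(x)=\iint v(s)\,r\,\big(\Pi(ds,dr)-ds\,\nu(dr)\big),
\]
where $\Pi$ is a Poisson process on $\R_+\times\R$ with intensity $ds\,\nu(dr)$. Thus $X(-u)=N(S_ug)$ for $u\ge0$. Splitting the jumps at any level $b>0$ gives
\begin{equation}\label{mom}
\E\|N(v)\|\le\Big(\int_{|r|\le b}r^2\nu(dr)\Big)^{1/2}\|v\|_2+2\|v\|_1\int_{|r|>b}|r|\,\nu(dr),
\end{equation}
also when $v$ takes values in a Hilbert space. Given $\sigma>0$, we define the damped noise
\[
Z(v)=N(e^{-\sigma\cdot}v),\qquad\text{so that}\qquad \E\|Z(v)\|\le C\min\{\|v\|_2,\|v\|_\infty\}.
\]
A point $(s,r)$ of $\Pi$ is called a \emph{jump} $(s,a)$ of $Z$, with time $s$ and size $a=e^{-\sigma s}r$.

Let $H^2$ be the Hardy space of the right half-plane, which consists of the Laplace transforms of functions in $L^2(\R_+)$. We use the following classical facts.

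\begin{prop}\label{facts}
\begin{itemize}
\item[(i)] (Beurling--Lax) A nonzero closed subspace of complex $L^2(\R_+)$ that is invariant under all $S_h$, $h\ge0$, is transformed onto $\Theta H^2$ for an inner function $\Theta$. For the subspace generated by $v\neq0$, $\Theta$ is the inner factor of $\hat v$. Moreover, $\log|\hat v(i\xi)|/(1+\xi^2)$ is integrable.
\item[(ii)] If $\hat v$ is analytic across the imaginary axis and $\inf\supp v=0$, then its inner factor is a Blaschke product, possibly constant. If the inner factor of $\hat v$ is a Blaschke product, then $\inf\supp v=0$. Inner divisors of Blaschke products are Blaschke products.
\item[(iii)] (Takenaka--Malmquist) If $B$ is a Blaschke product with zeros $x_m+iy_m$, then $H^2\ominus BH^2$ has an orthonormal basis $\{\hat u_m\}$ with $|\hat u_m(i\xi)|^2=2x_m/(x_m^2+(\xi-y_m)^2)$.
\item[(iv)] (Titchmarsh) If $u,v\ne0$ are locally integrable with supports bounded below, then $\inf\supp(u*v)=\inf\supp u+\inf\supp v$.
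\item[(v)] (Krein) An entire function that is a quotient of bounded analytic functions in each of the half-planes $\re z>0$ and $\re z<0$ has exponential type.
\item[(vi)] (Remez, Chebyshev) Let $p$ be a polynomial of degree at most $m$ with $\max_{[-1,1]}|p|=1$. Then $\sup_E|p|\ge(|E|/8)^m$ for $E\subset[-1,1]$ of positive measure, and $|p(x)|\le(2|x|)^m$ for real $|x|\ge1$.
\end{itemize}
\end{prop}

\begin{proof}
See Garnett (1981) and Nikolski (2002) for (i)--(iii), Levin (1996) for (iv) and (v), and Borwein and Erd\'elyi (1995) for (vi).
\end{proof}

Let $\Lambda$ be a sequence in $\re z>0$ that is symmetric under conjugation and satisfies the Blaschke condition $\sum_{\lambda\in\Lambda}\re\lambda/(1+|\lambda|^2)<\infty$. Let $B$ be its Blaschke product, chosen real on the real axis. We denote by $V_\Lambda$ the space of real $v\in L^2(\R_+)$ with $\hat v\in BH^2$. The next lemma is a simple instance of the extensions of Titchmarsh's theorem to rapidly decreasing functions (compare Domar, 1981).

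\begin{lema}\label{unique}
Let $\Delta$ be a bounded real function on $\R_+$ with $\int e^{\gamma t}|\Delta(t)|\,dt<\infty$ for every $\gamma>0$. If $\Delta$ is orthogonal to $V_\Lambda$, then $\Delta=0$ almost everywhere.
\end{lema}

\begin{proof}
Define $k\in V_\Lambda$ by $\hat k=B/(1+z)$, so that $\inf\supp k=0$. The function $q(u)=\int k(t+u)\Delta(t)\,dt$ is in $L^2(\R)$ and vanishes for $u\le0$. The entire function $F(z)=\int e^{zt}\Delta(t)\,dt$ is bounded in $\re z<0$. In $\re z>0$ it equals $\hat q/\hat k$, a quotient of $H^2$ functions and hence of bounded ones. By Krein's theorem $F$ has exponential type, so $\Delta$ has compact support by the Paley--Wiener theorem. If $\Delta\ne0$, Titchmarsh's theorem gives $\inf\supp q=-\sup\supp\Delta<0$, a contradiction.
\end{proof}

\section{Main Results I}

Throughout this section $L$ is a jump noise, and $\G\subset\F^L_0$ is the $\sigma$-field of the observations. We use a standard coupling. Let $\Pi'$ be a copy of $\Pi$ that is conditionally independent of $\Pi$ given $\G$, with the same conditional law. A functional $F(\Pi)$ is $\G$-measurable if and only if $F(\Pi)=F(\Pi')$ almost surely. Objects built from $\Pi'$ carry a prime.

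At fine resolution, almost all the energy of a jump noise sits in a few randomly placed spikes. We use this to force the jumps of $\Pi$ and $\Pi'$ to match. That sparse signals with random support survive a loss of linear information is an idea from compressed sensing (Donoho and Stark, 1989; Cand\`es and Plan, 2009).

\subsection{Matching the Jumps}

For $\delta>0$ put
\[
\omega(\delta)=\delta+\Big(\int\min\{r^2,\delta^2\}\,\nu(dr)\Big)^{1/2},\qquad \beta=\omega(\delta)^{1/8},\qquad \eps=\delta^{42}.
\]
Then $\delta\le\beta^8$, and $\omega(\delta)\to0$ as $\delta\to0$. We always take $\delta$ so small that $\beta\le1/3$. Let $\phi_s=\eps^{-1/2}\I_{[s-\eps,s)}$, a unit vector of $L^2(\R)$. A jump is \emph{marked} if $|r|>\delta$ and $s\le s^*:=\sigma^{-1}\log(1/\delta)$. Constants $C$ do not depend on $\delta$.

\begin{lema}\label{match}
Let $V$ be a closed subspace of $L^2(\R_+)$ such that $Z(S_hv)$ is $\G$-measurable for all $v\in V$ and $0\le h\le\eps$. Let $Q$ be the orthogonal projection of $L^2(\R)$ onto $V$, and $\psi_s=Q\phi_s$. The following holds with probability at least $1-C\beta$. All marked jumps of $Z$ and $Z'$ have size at most $\delta^{-2}$ in modulus. They can be divided into singletons and pairs, each pair having one jump of $Z$ and one of $Z'$, so that
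\[
\|a\psi_s\|\le3\beta^4\ \text{ for singletons},\qquad \|a\psi_s-a'\psi_{s'}\|\le3\beta^4\ \text{ for pairs}.
\]
\end{lema}

\begin{proof}
For $v\in L^2(\R)$, the function $s\mapsto\langle\psi_s,v\rangle$ equals $\eps^{-1/2}\int_0^\eps S_hQv\,dh$. Hence the random vector $Z(\psi)$ is $\G$-measurable, and $Z(\psi)=Z'(\psi)$. If $(s_i,a_i)$ are the marked jumps of $Z$, then
\[
Z(\psi)=\sum_ia_i\psi_{s_i}-m+\mathcal R .
\]
Here $m$ is a deterministic vector, and $\mathcal R$ is the compensated integral over the unmarked jumps. Those with $s\le s^*$ contribute a second moment of at most $C\int_{|r|\le\delta}r^2\nu(dr)$. Those with $s>s^*$ contribute a first moment of at most $Ce^{-\sigma s^*}=C\delta$. Thus $\E\|\mathcal R\|\le C\beta^8$. Also $\E\sum|a_i|\le C/\delta$. So, outside an event of probability $C\beta$,
\begin{equation}\label{G1}
\|\mathcal R\|\le\beta^4\qquad\text{and}\qquad\sum_i|a_i|\le\delta^{-2}.
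\end{equation}

Let $G(s,x)=\langle\psi_s,\psi_x\rangle=\langle\psi_s,\phi_x\rangle$, a symmetric kernel. Young's inequality and a direct computation give
\[
\int_\R G(s,x)^2dx\le\|\phi_0\|_1^2=\eps,\qquad |G(s,x)-G(s,x')|\le(2|x-x'|/\eps)^{1/2}.
\]
Put $\eta=\delta^6$. Call $(s,u)\in[0,s^*]^2$ \emph{bad} if $|G(s,u)|>\eta$, or if some $x$ satisfies both $|G(s,x)|>\eta$ and $|G(u,x)|>\eta$. The pairs of the first kind have measure at most $s^*\eps\eta^{-2}$. For a pair of the second kind, both moduli exceed $\eta/2$ on an $x$-interval of length $\eps\eta^2/4$. Therefore
\[
\int_\R G(s,x)^2G(u,x)^2dx\ge\eps\eta^6/64 .
\]
The integral of the left side over $[0,s^*]^2$ is at most $s^*\eps^2$. Hence the bad pairs have measure at most $65s^*\eps\eta^{-6}$. The marked times form a Poisson process of intensity at most $C\delta^{-2}$. The probability that two of them form a bad pair is thus at most $Cs^*\delta^{2}\le C\delta$.

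Assume that \eqref{G1} holds and that no two marked times of $Z$ form a bad pair, and likewise for $Z'$. Pair $(s_i,a_i)$ with $(s'_j,a'_j)$ when $|G(s_i,s'_j)|>\eta$. Each jump then has at most one partner, and $|G|\le\eta$ between any two jumps that lie in different groups. Let $w_l$ run over the vectors $a_i\psi_{s_i}-a'_j\psi_{s'_j}$, $a_i\psi_{s_i}$ and $-a'_j\psi_{s'_j}$ of the pairs and singletons. Their sum is $\mathcal R'-\mathcal R$, so
\[
\sum_l\|w_l\|^2\le\|\mathcal R'-\mathcal R\|^2+\eta(2\delta^{-2})^2\le4\beta^8+4\delta^2\le9\beta^8.\qedhere
\]
\end{proof}

\subsection{Recovery from the Infinite Past}

In this subsection $V=V_\Lambda$. We put
\[
D(R)=\sum_{\lambda\in\Lambda}\re\frac1{R+\lambda},\qquad T=T(\eps)=1+80\,D(1/\eps),
\]
and assume that $D$ is finite. The next lemma shows that, at resolution $\eps$, a spike is identified by its projection once its age is $2T$.

\begin{lema}\label{delay}
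The norm $\|\psi_s\|$ is nondecreasing in $s$, and $\|\phi_s-\psi_s\|\le1/4$ for $s\ge T$. If $s\ge2T$, $b\in\R$ and $\|\psi_s-b\psi_{s'}\|\le1/4$, then $s'>T$, $|s-s'|<\eps$ and $b>0$.
\end{lema}

\begin{proof}
Since $S_hV\subset V$ for $h\ge0$, we have
\begin{equation}\label{mono}
\|QS_{-h}u\|\le\|Qu\|\qquad\text{for all }u\in L^2(\R).
\end{equation}
This gives the monotonicity. Let $R=1/\eps$, so that $|\hat\phi_0(i\xi)|^2\le5R/(R^2+\xi^2)$. Proposition \ref{facts}(iii), Plancherel's theorem and Poisson's formula give
\[
\int_\eps^\infty\|\phi_s-\psi_s\|^2ds\le\sum_m\frac1{2\pi}\int\frac{5R}{R^2+\xi^2}\,\frac{2x_m\,d\xi}{x_m^2+(\xi-y_m)^2}=5D(R).
\]
The integrand on the left is $1-\|\psi_s\|^2$, which is nonincreasing. So it is at most $1/16$ for $s\ge T$.

For the last statement, suppose that $s'\le T$. Then $\psi_{s'-T}=0$, and \eqref{mono} gives $\|\psi_s-b\psi_{s'}\|\ge\|\psi_{s-T}\|\ge3/4$. Hence $s'>T$. If $b\langle\phi_s,\phi_{s'}\rangle\le0$, then
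\[
\|\psi_s-b\psi_{s'}\|\ge\sqrt{1+b^2}-\frac{1+|b|}4\ge\frac1{\sqrt2}-\frac14>\frac14 .
\]
Hence $b\langle\phi_s,\phi_{s'}\rangle>0$, which is the claim.
\end{proof}

\begin{prop}\label{key}
Suppose that $Z(v)$ is $\G$-measurable for every $v\in V_\Lambda$, and let $\Delta(t)=(Z-Z')(\I_{(t,t+1]})$. Then
\[
\E\min\{1,|\Delta(t)|\}\le C\omega(\beta)\qquad\text{for all }t\ge2T(\eps),
\]
with $C$ independent of $t$ and $\delta$.
\end{prop}

\begin{proof}
If $t+1>s^*$, then $\E|\Delta(t)|\le Ce^{-\sigma t}\le C\delta$. So let $J=(t,t+1]\subset[0,s^*]$. Call a jump \emph{large} if its time is in $J$ and its size exceeds $\beta$ in modulus. Large jumps are marked. Outside an event of probability $C\beta$, the conclusion of Lemma \ref{match} holds, and each of $Z$ and $Z'$ has the following two properties:
\begin{itemize}
\item[(a)] there are at most $\beta^{-3}$ large jumps;
\item[(b)] each marked time $s$ is at distance more than $\eps$ from $t$ and $t+1$, and satisfies $\|\psi_{s+\eps}\|-\|\psi_{s-\eps}\|\le\delta^6$.
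\end{itemize}
Indeed, the mean number of large jumps is at most $C\beta^{-2}$. Since $\|\psi_s\|$ is monotone and bounded by $1$, the times excluded in (b) have measure at most $4\eps+2\eps\delta^{-6}$.

Assume all this, and let $(s,a)$ be a large jump of $Z$. As $\|a\psi_s\|\ge3\beta/4>3\beta^4$, it has a partner $(s',a')$, and
\[
\|\psi_s-(a'/a)\psi_{s'}\|\le3\beta^3<1/4.
\]
By Lemma \ref{delay}, $|s-s'|<\eps$ and $aa'>0$. By (b), $s'\in J$ and
\[
\tfrac34|a-a'|\le|a-a'|\,\|\psi_{s'}\|\le\big|\,\|a\psi_s\|-\|a'\psi_{s'}\|\,\big|+|a|\delta^6\le3\beta^4+\delta^4 .
\]
Thus $|a-a'|\le6\beta^4$. The same argument applies to the large jumps of $Z'$.

The function $\tau(a)=\operatorname{sgn}(a)(|a|-\beta)_+$ is $1$-Lipschitz. Therefore the sums of $\tau(a)$ over the jumps in $J$ of $Z$ and of $Z'$ differ by at most $2\beta^{-3}\cdot6\beta^4=12\beta$. Finally, $Z(\I_J)$ equals the first of these sums, minus a deterministic constant, plus the compensated integral of $a-\tau(a)$ over $J$. This last integral has variance at most $\omega(\beta)^2$. The same decomposition holds for $Z'$, with the same constant.
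\end{proof}

We still have to know that the past of $X$ contains the variables $Z(v)$, $v\in V_\Lambda$.

\begin{lema}\label{reduce}
Let $g$ satisfy (C1)--(C3), let $0<\sigma<c$, and put $\Lambda=\sigma+\Lambda_g$. Then $\Lambda$ satisfies the Blaschke condition, and $Z(v)$ is $\F_0^X$-measurable for all $v\in V_\Lambda$.
\end{lema}

\begin{proof}
The function $k=e^{\sigma\cdot}g$ is in $L^2$, and $\hat k(z)=\hat g(z-\sigma)$ vanishes on $\Lambda$. This gives the first claim.

Let $\mathcal V$ be the set of complex $v\in L^2(\R_+)$ such that $Z(S_hv)$ is $\F^X_0$-measurable for all $h\ge0$. It is a closed invariant subspace that contains $k$. By Proposition \ref{facts}(i) and (ii), it is transformed onto $\Theta H^2$, where $\Theta$ is a Blaschke product dividing $\hat k$. It remains to show that $\Theta$ has no zero $\lambda$ with $\re\lambda\le\sigma$.

Suppose that it has one. Define $v\in\mathcal V$ and $w\in L^2(\R_+)\setminus\mathcal V$ by $\hat v=\Theta/(1+z)$ and $\hat w=\hat v/(z-\lambda)$. Let $v_1=e^{-\sigma\cdot}v$ and $w_1=e^{-\sigma\cdot}w$. For $\eta>0$ let $\rho(s)=e^{(\lambda-\sigma-\eta)s}\I_{\{s>0\}}$. Comparing transforms, we get
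\[
w_1=v_1*\rho+\eta\,w_1*\rho .
\]
Since $\rho\in L^1(\R_+)$, each $N(S_h(v_1*\rho))$ is $\F_0^X$-measurable. The second term has $L^1$ norm at most $\|w_1\|_1$ and $L^2$ norm at most $\sqrt\eta\,\|w_1\|_1$. By \eqref{mom}, with $\eta\to0$ and then $b\to\infty$, the integral of any of its translates tends to zero in mean. Hence $w\in\mathcal V$, a contradiction.
\end{proof}

\begin{teo}\label{past}
Let $L$ be a jump noise, and let $X$ be given by \eqref{XY}. Assume either that $g$ satisfies (C1)--(C3), or that $L$ has finite variance, $g\in L^2(\R_+)$ and the inner factor of $\hat g$ is a Blaschke product. Suppose that one of the following holds:
\begin{itemize}
\item[(A)] $n_g(R)=O(R)$;
\item[(B)] $n_g(R)=o(R\log R)$, and $\int_{|r|\le1}|r|^q\,\nu(dr)<\infty$ for some $0<q<2$.
\end{itemize}
Then $\F_t^X=\F_t^L$ for every $t$.
\end{teo}

\begin{proof}
By stationarity we may take $t=0$ and $\G=\F_0^X$. In the first case choose $\sigma$ and $\Lambda$ as in Lemma \ref{reduce}. In the second case take $\sigma=1$ and $\Lambda=1+\Lambda_g$. This is a Blaschke sequence, because $\Lambda_g$ is one and $\sum_{\lambda\in\Lambda_g}(1+|\lambda|^2)^{-1}<\infty$. If $v\in V_\Lambda$, then $e^{-s}v(s)$ belongs to $V_{\Lambda_g}$, which is the closed span of the $S_ug$, $u\ge0$. So Proposition \ref{key} applies in both cases.

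The counting function $n$ of $\Lambda$ satisfies the same growth condition as $n_g$. For $R\ge1$,
\[
D(R)\le\sum_{\lambda\in\Lambda}\frac{\re\lambda}{1+|\lambda|^2}+\sum_{\lambda\in\Lambda}\frac R{R^2+|\lambda|^2}
=C+\int_0^\infty\frac{2u}{(1+u^2)^2}\,\frac{n(Ru)}R\,du .
\]
Under (A), $T(\eps)$ is therefore bounded. Letting $\delta\to0$ in Proposition \ref{key}, we get $\Delta(t)=0$ almost surely for each large $t$.

Under (B), $T(\eps)=o(\log(1/\eps))$. Moreover $\omega(\delta)\le C\delta^{1-q/2}$, so that $\omega(\beta)\le C\eps^\kappa$ for some $\kappa>0$. Given $\gamma>0$, choose $\eps=e^{-2\gamma t/\kappa}$. Then $2T(\eps)\le t$ for large $t$, and $\E\min\{1,|\Delta(t)|\}\le Ce^{-2\gamma t}$. So under either condition, almost surely,
\begin{equation}\label{fast}
\int_0^\infty e^{\gamma t}\min\{1,|\Delta(t)|\}\,dt<\infty\qquad\text{for every }\gamma>0 .
\end{equation}

The process $M(t)=(Z-Z')(\I_{(0,t]})$ is a difference of two right-continuous processes, each an $L^1$-bounded martingale in its own filtration. Its paths are therefore bounded and converge at infinity. So $\Delta(t)=M(t+1)-M(t)$ has bounded paths, and the minimum in \eqref{fast} can be removed. For $v\in V_\Lambda$, \eqref{mom} justifies the exchange of integrals in
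\[
\int_0^\infty\Delta(t)v(t)\,dt=(Z-Z')\Big(\int_0^1S_hv\,dh\Big)=0\quad\text{almost surely}.
\]
Since $V_\Lambda$ is separable, Lemma \ref{unique} applies to almost every path of $\Delta$. Thus $M$ is periodic and convergent, so $M\equiv0$. All the variables $Z(\I_{(0,t]})$ are then $\G$-measurable, and they generate $\F_0^L$.
\end{proof}

\begin{obs}
By Jensen's formula, (A) holds whenever $\hat g$ is a quotient of entire functions of exponential type. Among kernels satisfying (C1)--(C3), this covers all those with compact support, all those with rational transform, and their finite sums and convolutions. In contrast, if $L$ has a Brownian component $W$, a single zero $\lambda\in\Lambda_g$ destroys \eqref{canon}. Indeed, $\int_{-\infty}^0e^{\lambda x}dW(x)$ is then independent of $\F_0^X$.
\end{obs}

\subsection{Recovery from a Finite Interval}

We first show that a short stretch of path retains a positive proportion of the energy of some narrow spike, however smooth the kernel is.

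\begin{lema}\label{visible}
Let $k\ne0$ be bounded and supported in $[0,1]$, and let $\theta>0$. Let $P$ be the orthogonal projection onto the closed span of $\{S_uk:0\le u\le\theta\}$. Then $\liminf_{\eps\to0}\int_\R\|P\phi_s\|^2ds>0$.
\end{lema}

\begin{proof}
Let $n$ be a large even integer and $R=2n/\theta$. Let $\chi$ be the $n$-fold convolution of the uniform density on $[0,\theta/n]$. The functions $k*\chi^{(j)}$, $0\le j<n/2$, span a space $E$ of dimension $n/2$ inside the range of $P$. Up to a constant factor, each nonzero $v\in E$ satisfies
\[
|\hat v(iRx)|=|\hat k(iRx)|\,|p(x)|\,|\sin x/x|^n,\qquad \deg p<n/2,\qquad\max_{[-1,1]}|p|=1 .
\]
Since $\log|\hat k(i\xi)|/(1+\xi^2)$ is integrable, for large $n$ we have $|\hat k(iRx)|\ge e^{-n}$ on a subset of $[1/2,1]$ of measure $1/4$. By Remez's inequality, $|p|\ge9^{-n}$ on $[-1,1]$ outside a set of measure $1/8$. Hence $\int|\hat v(iRx)|^2dx\ge C_1^{-n}$ for an absolute constant $C_1>1$. On the other hand, Chebyshev's bound gives
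\[
\int_{|x|>4C_1}|\hat v(iRx)|^2dx\le\|k\|_1^2\int_{|x|>4C_1}(2/|x|)^ndx\le C(2C_1)^{-n}.
\]
So, for large $n$, every $v\in E$ has at least half of its energy at frequencies $|\xi|\le4C_1R$.

Given $\eps$, take the largest even $n$ with $4C_1R\le1/\eps$. Then $n\eps$ is bounded below as $\eps\to0$, and $|\hat\phi_0(i\xi)|^2\ge\eps/2$ for $|\xi|\le 4C_1R$. For an orthonormal basis $\{v_j\}$ of $E$,
\[
\int\|P\phi_s\|^2ds\ge\sum_j\frac1{2\pi}\int|\hat\phi_0(i\xi)|^2|\hat v_j(i\xi)|^2d\xi\ge\frac{n\eps}8.\qedhere
\]
\end{proof}

\begin{teo}\label{window}
Let $L$ be a jump noise, and let $g$ be a bounded kernel whose support has convex hull $[0,\ell]$. If $t_2-t_1\ge2\ell$, then
\[
\F^X_{[t_1,t_2]}=\F^L_{[t_1-\ell,\,t_2]}.
\]
In particular, $\F^X_{(-\infty,t_1]}$ and $\F^X_{[t_2,\infty)}$ are conditionally independent given $\F^X_{[t_1,t_2]}$.
\end{teo}

\begin{proof}
We may assume that $\ell=1$ and $[t_1,t_2]=[-U,0]$ with $U\ge2$. Let $\G=\F^X_{[-U,0]}$, $\sigma=1$ and $k(s)=e^sg(s)$. For an interval $J$, let $V_J$ be the closed span of $\{S_uk:u\in J\}$. Then $Z(v)$ is $\G$-measurable for all $v\in V_{[0,U]}$.

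Fix $0<\theta<1/4$. Let $P$ and $Q$ be the projections onto $V_{[0,\theta]}$ and $V_{[0,U-\theta]}$. Lemma \ref{match} applies to $Q$ when $\eps\le\theta$. Take a sequence $\delta_n\to0$ with $\sum\beta_n<\infty$. Almost surely, the conclusion of that lemma holds for all large $n$.

For fixed $y\notin[0,1+\theta]$ we have $P\phi_y=0$ when $\eps$ is small. By Lemma \ref{visible} and Fatou's lemma, we may pass to a subsequence along which $\|P\phi_{y_0}\|\ge c_0>0$ for some $y_0\in[0,1+\theta]$.

Let $(s,a)$ be a jump of $Z$ with $1+\theta<s<U-2\theta$. For $y\in[0,1+\theta]$ we have $S_{s-y}V_{[0,\theta]}\subset V_{[0,U-\theta]}$. Consequently,
\begin{equation}\label{sub}
\|P(\phi_y-b\phi_{y+h})\|\le\|\psi_s-b\psi_{s+h}\|\qquad\text{for all }b,h\in\R .
\end{equation}
With $y=y_0$ and $b=0$ this gives $\|\psi_s\|\ge c_0$. For large $n$ the jump therefore has a partner, of size at least $c_0|a|/2$ in modulus. Since $Z'$ has finitely many such jumps, the partner is a fixed jump $(s+h,ba)$ along a further subsequence. Along this subsequence the right side of \eqref{sub} tends to zero.

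Let $\Sigma$ be the set of $y$ with $\liminf\|P\phi_y\|>0$ along the same subsequence. Then $y_0\in\Sigma\subset[0,1+\theta]$, and \eqref{sub} shows that $\Sigma+h\subset\Sigma$. This forces $h=0$, and then \eqref{sub} forces $b=1$. We now let $\theta\to0$ along a sequence and exchange the roles of $Z$ and $Z'$. It follows that they have the same jumps in $(1,U)$. Hence $N(v)$ is $\G$-measurable for every $v\in L^2(1,U)$.

For $u\in[U-1,U]$, the support of $S_ug$ lies in $[1,U+1]$. So $N(\I_{(U,U+1)}S_ug)$ is $\G$-measurable. These integrands span a dense subspace of $L^2(U,U+1)$. Indeed, if $q$ is orthogonal to all of them, then $\int g(s-u)q(s)\,ds=0$ for all $u\le U$, and Titchmarsh's theorem gives $q=0$. The interval $(0,1)$ is treated symmetrically, with $u\in[0,1]$. This proves the equality of the $\sigma$-fields. The last statement follows from the independence of the increments of $L$.
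\end{proof}

\begin{obs}\label{two}
The constant $2$ is optimal. Take $g=\I_{[0,1]}$ and $1\le U<2$, and let $L$ be a symmetric compound Poisson process with jumps $\pm1$. With positive probability, $\Pi$ has exactly two points with time in $[0,U+1]$, of the form $(s_1,1)$ and $(s_2+1,-1)$ with $s_1,s_2\in(U-1,1)$. In that case $X(-u)=\I_{\{u<s_1\}}+\I_{\{u<s_2\}}-1$ for $u\in[0,U]\setminus\{s_1,s_2\}$. Exchanging $s_1$ and $s_2$ preserves both the law of $\Pi$ and the observations, but it changes the noise.
\end{obs}

\section{Main Results II}

We now turn to the FIMA stable process. In this section $1<\alpha<2$, $0<d<1-1/\alpha$ and $f=I_+^dg$. Under (C1) and (C2) we have $|f(t)|\le C(1+t)^{d-1}$ for $t\ge0$, so $f\in L^\alpha$. For $L=L_\alpha$ and $v\in L^\alpha(\R_+)$, the variable $N(v)$ is $S\alpha S$ with scale $\|v\|_\alpha$ (Samorodnitsky and Taqqu, 1994).

\begin{teo}\label{fima}
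Let $g$ satisfy (C1)--(C3) and $n_g(R)=o(R\log R)$. Then $\F_t^{Y_d}=\F_t^{L_\alpha}$ for every $t$. For $h>0$, the conditional law of $Y_d(t+h)$ given $\F_t^{Y_d}$ is the $S\alpha S$ law of scale $\|f\I_{[0,h]}\|_\alpha$, shifted by
\[
\E\big[Y_d(t+h)\,\big|\,\F^{Y_d}_t\big]=\int_{-\infty}^tf(t+h-x)\,dL_\alpha(x).
\]
\end{teo}

\begin{proof}
For $\eta>0$, the function $\rho_\eta(s)=(s_+^{-d}-(s-\eta)_+^{-d})/(\eta\Gamma(1-d))$ is in $L^1(\R_+)$ and satisfies $I_+^d\rho_\eta=\eta^{-1}\I_{[0,\eta]}$. Hence $f*\rho_\eta=g*\eta^{-1}\I_{[0,\eta]}$, which tends to $g$ in $L^\alpha$ as $\eta\to0$. So $g$ lies in the closed span in $L^\alpha$ of the $S_uf$, $u\ge0$. With $L=L_\alpha$, this gives $\F^X_t\subset\F^{Y_d}_t\subset\F^{L_\alpha}_t$. Theorem \ref{past} applies, with $\alpha<q<2$ in (B). Splitting the integral that defines $Y_d(t+h)$ at time $t$ gives the conditional law.
\end{proof}

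\begin{obs}
This predictor can beat the best linear one by an arbitrarily large factor. Let $g=\eta\I_{[0,1)}+\I_{[1,2)}$ with $0<\eta<1$. Put $f_0=I_+^d\I_{[0,1)}$ and $m=\|f_0\I_{[0,1]}\|_\alpha$. For $h=1$, the error of the predictor above has scale $\eta m$. Any function $q$ on $\R_+$ that is bounded and satisfies $q(s+1)=-\eta q(s)$ annihilates all the $S_uf$, $u\ge0$. However, $\int_0^\infty f(s+1)q(s)\,ds=\int_0^1f_0q$. Taking $q=f_0^{\alpha-1}$ on $[0,1)$, H\"older's inequality shows that the error of every linear predictor has scale at least $(1-\eta)m$.
\end{obs}

Before proving that the rates in Theorem \ref{past} are sharp, we give two lemmas. The first says when the small jumps can imitate any given jump. Its proof uses the golfing scheme of Gross (2011).

Let $L$ be a Brownian motion subordinated by an independent driftless subordinator with L\'evy measure $\varrho$. Let $(s_i,x_i)$ be the jumps of the subordinator in reversed time. Then
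\begin{equation}\label{subord}
N(v)=\sum_iv(s_i)\sqrt{x_i}\,\zeta_i,
\end{equation}
where, given these jumps, the $\zeta_i$ are independent standard normal variables. The process $L_\alpha$ has this form, with $\varrho([x,\infty))=c_\alpha x^{-\alpha/2}$ (Sato, 1999, section 30).

\begin{lema}\label{mask}
Let $L$ be as above, and let $w$ and $K$ be positive Borel functions on $\R_+$. Let $\mathcal H$ be a closed subspace of $L^2(\R_+,w(s)ds)$ whose elements have continuous versions with $v(s)^2\le K(s)\|v\|_w^2$. Suppose that there are numbers $\infty=y_0>y_1>\dots>0$ with $\sum_k2^{-k}/y_k<\infty$ and
\begin{equation}\label{layers}
m_k(s):=\varrho\big(\,[\,y_k/K(s),\ y_{k-1}/K(s)\,)\,\big)\ge2K(s)w(s)\qquad(k\ge1,\ s\ge0).
\end{equation}
Let $\G$ be generated by countably many integrals $N(v)$ with $v\in\mathcal H$. Then $\F^L_J\not\subset\G$ for every nondegenerate interval $J\subset(-\infty,0]$.
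\end{lema}

\begin{proof}
Let $\kappa_s\in\mathcal H$ represent evaluation at $s$, so that $\|\kappa_s\|_w^2\le K(s)$. Let $\Pi_k$ be the set of times $s_i$ with $y_k\le x_iK(s_i)<y_{k-1}$. These are independent Poisson processes with intensities $m_k$. For $u\in\mathcal H$, define the compensated integral
\[
R_ku=-\int\frac{w(s)u(s)}{m_k(s)}\,\kappa_s\,\big(\Pi_k(ds)-m_k(s)ds\big).
\]
By \eqref{layers}, $\E\|R_ku\|_w^2\le\frac12\|u\|_w^2$. For each $v\in\mathcal H$, almost surely,
\[
\langle u-R_ku,v\rangle_w=\sum_{s\in\Pi_k}\frac{w(s)u(s)v(s)}{m_k(s)} .
\]
Fix $s_0$, and put $u_0=\kappa_{s_0}$ and $u_k=R_ku_{k-1}$. Since $u_{k-1}$ is independent of $\Pi_k$, we have $\E\|u_k\|_w^2\le2^{-k}K(s_0)$. Hence $v(s_0)=\sum_k\langle u_{k-1}-u_k,v\rangle_w$. The Cauchy--Schwarz inequality gives, almost surely,
\[
v(s_0)^2\le\Gamma\sum_ix_iv(s_i)^2,\qquad\Gamma=\sum_k\sum_{s\in\Pi_k}\frac{K(s)w(s)^2u_{k-1}(s)^2}{y_k\,m_k(s)^2}.
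\]
Here $\Gamma$ does not depend on $v$, and $\E\Gamma\le K(s_0)\sum_k2^{-k}/y_k<\infty$.

Let $\mathcal D$ be the rational span of the functions that generate $\G$. Apply Mecke's formula (Last and Penrose, 2017, theorem 4.1). Almost surely, for every $i$ there is $\Gamma_i<\infty$ such that
\begin{equation}\label{hidden}
v(s_i)^2\le\Gamma_i\sum_{l\ne i}x_lv(s_l)^2\qquad\text{for all }v\in\mathcal D .
\end{equation}
Suppose that $\F_J^L\subset\G$, and condition on the subordinator. As $\varrho$ is infinite, some $s_i$ lies in the interior of $-J$. Then $\zeta_i$ is a function of the variables $N(v)$, $v\in\mathcal D$. All these variables are jointly Gaussian, so $\zeta_i$ is a mean square limit of $N(v_n)$ with $v_n\in\mathcal D$. By \eqref{subord}, $v_n(s_i)\to x_i^{-1/2}$ and $\sum_{l\ne i}x_lv_n(s_l)^2\to0$. This contradicts \eqref{hidden}.
\end{proof}

\begin{lema}\label{kernel}
Let $\mu_1\le\mu_2\le\cdots$ be nonnegative integers with $\mu_m=O(\log m)$. There is a kernel $g$ satisfying (C1)--(C3) such that $\Lambda_g$ consists of the points $\sqrt m\pm im$, each with multiplicity $\mu_m$. For $a>0$, let $B_a$ be the Blaschke product of the half-plane $\re z>a$ whose zeros are the points of $\Lambda_g$ that lie there. Then, for all large $|\xi|$,
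\begin{equation}\label{Ba}
|B_a(x+i\xi)|^2\le\exp\{-(x-a)\mu_{\lceil|\xi|\rceil}\},\qquad a<x\le\tfrac12\sqrt{|\xi|}.
\end{equation}
\end{lema}

\begin{proof}
The given points satisfy the Blaschke condition in $\re z>-1$. Let $B_{-1}$ be the corresponding product, real on the real axis, and put $\hat g=B_{-1}/(z+2)^2$. Inversion on the line $\re z=-1$ gives (C1) and (C2). Proposition \ref{facts}(ii), applied to $e^tg(t)$, gives (C3).

By symmetry we may take $\xi>0$. At $x+i\xi$, the factor of $B_a$ with zero $\sqrt m+im$ has squared modulus
\[
1-\frac{4(x-a)(\sqrt m-a)}{(x+\sqrt m-2a)^2+(\xi-m)^2}.
\]
Keep only the integers $m\in[\xi,\xi+\sqrt\xi]$, of which there are at least $\sqrt\xi-1$. For each of them the fraction is at least $(\frac{16}{13}-o(1))(x-a)/\sqrt\xi$. Now \eqref{Ba} follows from $1-u\le e^{-u}$.
\end{proof}

\begin{teo}\label{sharp}
\begin{itemize}
\item[(i)] For every $\gamma>0$ there is a kernel $g$ satisfying (C1)--(C3), with $n_g(R)\sim\gamma R\log R$, that has the following property. For all $1<\alpha<2$ and $0<d<1-1/\alpha$, with $L=L_\alpha$, neither $\F_0^X$ nor $\F_0^{Y_d}$ contains $\F_J^{L_\alpha}$ for any nondegenerate interval $J\subset(-\infty,0]$.
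\item[(ii)] Let $\Psi$ be a positive function with $\Psi(R)\to\infty$. There are a kernel $g$ satisfying (C1)--(C3), with $n_g(R)\le R\Psi(R)$, and a jump noise $L$ of finite variance, such that $\F_J^L\not\subset\F_0^X$ for every nondegenerate interval $J\subset(-\infty,0]$.
\end{itemize}
\end{teo}

\begin{proof}
We take $g$ from Lemma \ref{kernel} and $w(s)=e^{-2as}$, with $\mu_m$ and $a$ chosen below. Let $\mathcal H$ be the space of real $v\in L^2(\R_+,w(s)ds)$ whose transform vanishes at the zeros of $B_a$, with multiplicity. For such $v$ we can write $\hat v=B_aF$, where $F$ is the transform of a function on $\R_+$ with the same weighted norm as $v$.

Since $\hat f=z^{-d}\hat g$, the space $\mathcal H$ contains $S_ug$ and $S_uf$ for all $u\ge0$. The processes $X$ and $Y_d$ are continuous in probability, so rational $u$ suffice to generate their pasts. It only remains to verify the hypotheses of Lemma \ref{mask}.

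(i) Let $\mu_m=\lfloor\frac\gamma2\log m\rfloor$, so that $n_g(R)\sim\gamma R\log R$. Put $b=8/\gamma$ and $a=(1-\alpha/2)b$. By \eqref{Ba}, $|B_a(b+i\xi)|^2=O(|\xi|^{-2\alpha})$, which is integrable. Inversion on the line $\re z=b$ and the Cauchy--Schwarz inequality give
\[
v(s)^2\le K(s)\|v\|_w^2,\qquad K(s)=C_0e^{2bs},
\]
for a continuous version of each $v\in\mathcal H$. The choice of $a$ makes $w$ proportional to $K^{\alpha/2-1}$, as in the change of density of Lewis (1978). With $y_k=y_1k^{-2/\alpha}$ we obtain
\[
m_k(s)=c_\alpha(C_0/y_1)^{\alpha/2}e^{\alpha bs},\qquad K(s)w(s)=C_0e^{\alpha bs}.
\]
So \eqref{layers} holds if $y_1$ is small enough.

(ii) Choose $\mu_m\to\infty$ nondecreasing, with $\mu_m\le\log m$ and $2\mu_m\le\inf_{R\ge m}\Psi(R)$. Then $n_g(R)\le R\Psi(R)$. Take $a=1$, so that $|F(z)|\le\|v\|_w$ for $\re z\ge2$.

In the inversion formula for $v(s)$, move the line $\re z=2$ to the curve $x=2+\log(1+|\xi|)$, where $z=x+i\xi$. Between the two contours, and for large $|\xi|$, \eqref{Ba} gives
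\[
|e^{zs}B_1(z)|\le e^s\exp\{(x-1)(s-\tfrac12\mu_{\lceil|\xi|\rceil})\}.
\]
Since $\mu_m\to\infty$, the integrals over the horizontal connecting segments tend to zero. On the curve, the integrand is $O((1+|\xi|)^{-2})\|v\|_w$, locally uniformly in $s$. Hence each $v\in\mathcal H$ has a continuous version, and there are constants $K_j\ge1$ with $v(s)^2\le K_j\|v\|_w^2$ on $[j,j+1)$. Put $K(s)=K_{\lfloor s\rfloor}$, $y_k=k^{-2}$ and
\[
\varrho=\sum_{j\ge0}\sum_{k\ge1}2K_je^{-2j}\,\delta_{y_k/K_j},
\]
where $\delta_x$ is the unit mass at $x$. Then \eqref{layers} holds, and $\int x\,\varrho(dx)=2\sum_{j,k}e^{-2j}k^{-2}<\infty$. The subordinated Brownian motion is therefore a jump noise of finite variance.
\end{proof}

\section{Conclusions}

For centered L\'evy noise without Gaussian part, and kernels satisfying (C1)--(C3), the minimum phase condition can be replaced by a bound on the number of zeros. The order $O(R)$ is admissible for every such noise, and the order $o(R\log R)$ for stable noise. Theorem \ref{sharp} shows that neither can be enlarged. Under the second bound, Theorem \ref{fima} gives the conditional law of the future of a FIMA stable process. For bounded kernels with compact support, Theorem \ref{window} shows that a window of twice the length of the kernel is enough.

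These are statements about exact observation in continuous time, and they do not provide a numerically stable algorithm. We also give no necessary and sufficient condition for an individual kernel with more zeros than Theorem \ref{past} allows. In particular, it remains open how recovery depends on $\alpha$ and on the position of the zeros at the critical order $R\log R$.

\subsection*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

Cambanis, S. and Soltani, A.R. (1984). Prediction of stable processes: spectral and moving average representations. \emph{Z. Wahrsch. Verw. Gebiete} 66.

Cand\`es, E.J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. \emph{Ann. Statist.} 37.

Cohen, S. and Maejima, M. (2011). Selfdecomposability of moving average fractional L\'evy processes. \emph{Statist. Probab. Lett.} 81.

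Domar, Y. (1981). Translation invariant subspaces of weighted $l^p$ and $L^p$ spaces. \emph{Math. Scand.} 49.

Donoho, D.L. and Stark, P.B. (1989). Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.} 49.

Feltes, G.L. and Lopes, S.R.C. (2020). Fractionally integrated moving average stable processes with long-range dependence. arXiv:2011.06067.

Ferrazzano, V. and Fuchs, F. (2013). Noise recovery for L\'evy-driven CARMA processes and high-frequency behaviour of approximating Riemann sums. \emph{Electron. J. Stat.} 7.

Garnett, J.B. (1981). \emph{Bounded Analytic Functions}. Academic Press.

Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57.

Hida, T. and Ikeda, N. (1961). Note on linear processes. \emph{J. Math. Kyoto Univ.} 1.

Kanter, M. (1979). Lower bounds for nonlinear prediction error in moving average processes. \emph{Ann. Probab.} 7.

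Karhunen, K. (1950). \"Uber die Struktur station\"arer zuf\"alliger Funktionen. \emph{Ark. Mat.} 1.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Levin, B.Ya. (1996). \emph{Lectures on Entire Functions}. American Mathematical Society.

L\'evy, P. (1957). Fonctions al\'eatoires \`a corr\'elation lin\'eaire. \emph{Illinois J. Math.} 1.

Lewis, D.R. (1978). Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63.

Marquardt, T. (2006). Fractional L\'evy processes with an application to long memory moving average processes. \emph{Bernoulli} 12.

Nikolski, N.K. (2002). \emph{Operators, Functions, and Systems: An Easy Reading}. American Mathematical Society.

Rosenblatt, M. (2000). \emph{Gaussian and Non-Gaussian Linear Time Series and Random Fields}. Springer.

Samorodnitsky, G. and Taqqu, M.S. (1994). \emph{Stable Non-Gaussian Random Processes}. Chapman and Hall.

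Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

Sauri, O. (2020). Invertibility of infinitely divisible continuous-time moving average processes. In \emph{XIII Symposium on Probability and Stochastic Processes}. Birkh\"auser.

Zhao, G. (2026). Stochastic operator algebras: intrinsic cumulant geometry. arXiv:2606.29292.
\par}

\end{document}
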